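\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Who Moves Up When Predictions Are Refined?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Sundararajan and Talgam-Cohen on sponsored search. The theorem concerns position auctions with i.i.d.\ values that have a monotone hazard rate, and the virtual value based mechanisms that optimize a convex combination of welfare and revenue. It says that a flip-spread refinement of the relevance predictions weakly increases welfare, for every query and every value profile. Our proof observes that an ad can overtake another only if it is at least as relevant, and then writes realized value as ranking score plus information rent. A telescoping sum over the slots finishes the argument. The penalty fractions, generalized rearrangement inequality and sorting procedure of the original proof are not needed.
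\end{abstract}

\section{Introduction}

A search engine sells the ad slots next to its results by auction \cite{EOS07,Var07}. The worth of showing an ad depends on two numbers: the advertiser's \emph{value} for a click, which he reports, and the ad's \emph{relevance} to the query, which the engine predicts. Their product is the ad's \emph{realized value}. As the engine learns to use more features of the query, its predictions become more refined and the order of the ads changes.

Does the market gain from the new order? An engine that cares about revenue does not rank by realized value. It ranks by a \emph{score}, obtained by deducting part or all of the advertiser's information rent, and better predictions can then lower welfare. Sundararajan and Talgam-Cohen \cite{ST13,ST16} showed that this cannot happen under two assumptions. The first is that values are i.i.d.\ with a monotone hazard rate (MHR). The second is that the refinement is \emph{flip-spread}: it either reverses the order of any two relevances or moves their ratio weakly further from~$1$. Their conclusion holds at every value profile, and for every weighting of welfare against revenue.

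The proof in \cite[Section 3.1]{ST13} has four stages. It first uses ``penalty fractions'' to compare ratios of virtual values with ratios of values. It deduces that a pair of ads misordered after refinement was also misordered before. It then extends the rearrangement inequality to a partial order on rankings, by analyzing adjacent swaps and running a bubble sort. Finally it applies this inequality to the two auction outcomes, padding the list of slots and treating zero virtual values separately. That is the simplest earlier proof we know.\footnote{Our comparison is with the arXiv text \cite{ST13}. The abstract of the journal version \cite{ST16} describes the same approach, but we did not have access to its full text.}

Our proof (Section~\ref{sec:main}) asks which ads can move up. Flip-spread alone implies that an ad which overtakes another is at least as relevant. If its value is also at least as high, so is its realized value. If its value is lower, then by MHR its rent is at least as high; so is its score, and realized value is the sum of the two. Thus, for every $k$, refinement changes the occupants of the first $k$ slots only by replacing ads with ads that are at least as valuable. Since welfare is a non-negative combination of the total realized values of these sets, the theorem follows. The first step also shows that a flip-spread refinement never reduces the expected number of clicks, whatever the value distributions (Section~\ref{sec:clicks}).

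Two ingredients come from earlier work. Up to ties, the statement that an overtaking ad is at least as valuable is the contrapositive of \cite[Lemma 3.3]{ST13}. It is essentially the theorem for two ads and one slot, so any proof must cover it; we derive it afresh. The decomposition over the first $k$ slots is summation by parts, familiar in auction theory as the view of a position auction as a mixture of multi-unit auctions (see, e.g., \cite{CHN14,HHT23}). Our contribution is the additive argument for a pair, and the observation that this decomposition removes the need to transform one ranking into the other.

Other work on finer information in ad auctions addresses different questions. Fu et al.~\cite{FJM12} study the revenue of the optimal mechanism, Bergemann et al.~\cite{BDPZ22} the design of calibrated predictions, and Badanidiyuru \cite{Bad26} refinement in markets with autobidders.

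\section{The Model}

The model is that of \cite{ST13}.

\subsection{Slots and Welfare}

Fix a query. There are $n$ advertisers and $m$ slots, with slot effects $1\ge s_1\ge\dots\ge s_m\ge s_{m+1}=0$. Advertiser $i$ has a value $v_i\ge0$ per click and a relevance $p_i\in(0,1]$, and in slot $\ell$ he is clicked with probability $s_\ell p_i$. His \emph{realized value} is $r_i=p_iv_i$.

Consider an assignment that places each winner $i$ in a distinct slot $\ell(i)$, and let $A_k$ be the set of winners in the first $k$ slots. Since $s_\ell=\sum_{k=\ell}^m(s_k-s_{k+1})$, its \emph{welfare} is
\begin{equation}\label{eq:layers}
\sum_{\text{winners }i}s_{\ell(i)}\,r_i\;=\;\sum_{k=1}^m(s_k-s_{k+1})\sum_{i\in A_k}r_i .
\end{equation}
The weights $s_k-s_{k+1}$ are non-negative, and the identity holds with any numbers in place of the $r_i$.

\subsection{Coarse and Refined Predictions}

A \emph{prediction scheme} partitions the query-advertiser pairs and assigns a relevance to each part. A scheme $T$ \emph{refines} a scheme $\bar T$ if it subdivides the parts of $\bar T$, and the relevance of each coarse part is the average relevance of its subparts. For the query at hand we write $p_i$ for the relevances under $T$ and $\bar p_i$ for those under $\bar T$. As in \cite{ST13}, the welfare of an assignment is measured with the refined relevances $p_i$, whichever scheme was used to choose it.

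\begin{definition}[Flip-spread refinement \cite{ST13}]
The refinement is \emph{flip-spread} if, for every query and all advertisers $i,j$, the ratios $\rho=p_i/p_j$ and $\bar\rho=\bar p_i/\bar p_j$ are either \emph{spread} ($\rho\ge\bar\rho\ge1$ or $\rho\le\bar\rho\le1$) or \emph{flipped} ($\rho\ge1\ge\bar\rho$ or $\rho\le1\le\bar\rho$).
\end{definition}

If $\rho<1$, only the second alternative of each kind is possible, and both give $\rho\le\bar\rho$. That is,
\begin{equation}\label{eq:fs}
p_i<p_j\quad\Longrightarrow\quad \frac{p_i}{p_j}\le\frac{\bar p_i}{\bar p_j}.
\end{equation}

\subsection{Ranking by Virtual Value}

Values are drawn i.i.d.\ from a distribution $F$ with a positive smooth density $f$ on an interval. The \emph{information rent} at $v$ is $\lambda(v)=(1-F(v))/f(v)\ge0$, and $F$ is \emph{MHR} if $\lambda$ is non-increasing. Fix $\alpha\in[0,1]$ and write
\[
\lambda_i=\lambda(v_i),\qquad \varphi_i=v_i-\alpha\lambda_i .
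\]
The number $\varphi_i$ is the \emph{$\alpha$-virtual value} of advertiser $i$.

\begin{definition}[$\alpha$-virtual value based mechanism]
Advertiser $i$ is \emph{eligible} if $\varphi_i\ge0$. The mechanism $M_\alpha$ ranks the eligible advertisers by decreasing \emph{score}, which is $p_i\varphi_i$ under $T$ and $\bar p_i\varphi_i$ under $\bar T$, and fills the slots in that order. Ties are broken lexicographically, that is, by one fixed order of the advertisers.
\end{definition}

\subsection{Why These Are the Pareto Optimal Mechanisms}

In \cite{ST13}, a mechanism is \emph{Pareto optimal} if for some $\alpha\in[0,1]$ it maximizes
\[
(1-\alpha)\,\mathbb E[\text{welfare}]+\alpha\,\mathbb E[\text{revenue}]
\]
among truthful, individually rational (IR) mechanisms, given the relevances it is supplied with. The main theorem there takes this mechanism to be $M_\alpha$. The identification goes back to Myerson and Satterthwaite \cite{MS83}. We justify it for completeness; the proof in Section~\ref{sec:main} uses only the definition of $M_\alpha$.

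We use Myerson's lemma \cite{Mye81} in the following form. Let $x_i$ be the click probability of advertiser $i$, as a function of the value profile. A truthful IR mechanism has expected revenue at most $\mathbb E[\sum_i x_i(v_i-\lambda_i)]$. If each $x_i$ is non-decreasing in $v_i$, there are truthful IR payments that attain this bound.

\begin{lemma}[Form of the optimal mechanism]\label{lem:opt}
For i.i.d.\ MHR values, $M_\alpha$ with Myerson's payments maximizes the objective above. Any other maximizer almost surely chooses the same set $A_k$ for each $k$ with $s_k>s_{k+1}$.
\end{lemma}

\begin{proof}
By Myerson's lemma and the identity \eqref{eq:layers}, the objective is at most the expectation of $\sum_k(s_k-s_{k+1})\sum_{i\in A_k}p_i\varphi_i$. Under MHR, $\varphi_i$ is strictly increasing in $v_i$, so $M_\alpha$ is monotone and attains its bound. It also maximizes each inner sum over all sets of at most $k$ advertisers. Almost surely the scores are distinct and non-zero, and then the maximizing set is unique.
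\end{proof}

\section{Why Does Refinement Raise Welfare?}\label{sec:main}

We now state and prove the main theorem of \cite{ST13} (Theorem 3.1 there).

\begin{theorem}[Sundararajan and Talgam-Cohen]\label{thm:main}
Consider a position auction with i.i.d.\ MHR values, let $\alpha\in[0,1]$, and let $T$ be a flip-spread refinement of $\bar T$. For every query and every value profile, the welfare of $M_\alpha$ with $T$ is at least its welfare with $\bar T$.
\end{theorem}

The inequality cannot be strict in general, since $T=\bar T$ is allowed. By Lemma~\ref{lem:opt} and \eqref{eq:layers}, it also holds almost surely for any other maximizer of the same objective.

\subsection{Proof of the Theorem}

\begin{proof}
Let $A_k$ and $\bar A_k$ be the sets of advertisers in the first $k$ slots under $T$ and $\bar T$. Eligibility does not depend on the scheme, so $|A_k|=|\bar A_k|$. By \eqref{eq:layers}, after cancelling common members, it suffices to show that $r_i\ge r_j$ whenever $i\in A_k\setminus\bar A_k$ and $j\in\bar A_k\setminus A_k$. Such an $i$ ranks above $j$ under $T$ and below $j$ under $\bar T$.

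First, $p_i\ge p_j$. Otherwise the two rankings, together with \eqref{eq:fs} and $\varphi_i\ge0$, give
\[
\varphi_j\;\le\;\frac{p_i}{p_j}\,\varphi_i\;\le\;\frac{\bar p_i}{\bar p_j}\,\varphi_i\;\le\;\varphi_j ,
\]
so $i$ and $j$ would tie under both schemes and be ranked the same way by both.

Now if $v_i\ge v_j$, then $r_i=p_iv_i\ge p_jv_j=r_j$. If $v_i<v_j$, then $\lambda_i\ge\lambda_j$ by MHR, and
\[
r_i\;=\;p_i\varphi_i+\alpha p_i\lambda_i\;\ge\;p_j\varphi_j+\alpha p_j\lambda_j\;=\;r_j. \qedhere
\]
\end{proof}

\subsection{The Role of the Assumptions}

Each assumption is used once. Flip-spread gives the middle inequality of the first display, and the common MHR distribution gives $\lambda_i\ge\lambda_j$. Examples showing that neither can simply be dropped appear in \cite[Section 3.2]{ST13}. The fixed tie-breaking order, also assumed there, matters as well.

\begin{example}[Ties]
Let values be uniform on $[0,1]$ and let $\alpha=1$, so that $\varphi_i=2v_i-1$. Two advertisers with $(p_1,v_1)=(1,0.6)$ and $(p_2,v_2)=(0.25,0.9)$ both have score $0.2$, but their realized values are $0.6$ and $0.225$. With one slot, breaking this tie differently in the two runs could lower welfare even when $T=\bar T$.
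\end{example}

The argument also covers the variants mentioned in the footnotes of \cite{ST13}. For randomized schemes, apply it to each realized pair of relevance vectors satisfying \eqref{eq:fs}. Zero relevances can be allowed, with eligibility still defined by $\varphi_i\ge0$. Indeed, we divide only by $p_j$ and $\bar p_j$, and only when $p_j>p_i\ge0$. In that case $\bar p_j>0$ too, since $\bar p_j$ is an average in which $p_j$ has positive weight.

Finally, the original proof uses MHR only to ensure that the penalty fraction $\lambda(v)/v$ is non-increasing, a weaker condition known as increasing generalized failure rate \cite{Lar06}. To obtain the welfare inequality for $M_\alpha$ under this condition, only our last case changes. The advertisers $i$ and $j$ swap order, so neither $\varphi_i$ nor $\varphi_j$ is zero. Then $v_i<v_j$ gives $v_i/\varphi_i\ge v_j/\varphi_j>0$, and multiplying by $p_i\varphi_i\ge p_j\varphi_j$ yields $r_i\ge r_j$.

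\section{Do Users Click More?}\label{sec:clicks}

The step $p_i\ge p_j$ used nothing about how the numbers $\varphi_i$ arise. It therefore applies to advertisers with different value distributions, MHR or not.

\begin{corollary}[Flip-spread refinement does not reduce clicks]
Let $\varphi_1,\dots,\varphi_n$ be any real numbers that do not depend on the scheme, and assign the slots by the ranking rule of $M_\alpha$ applied to these numbers. If $T$ is a flip-spread refinement of $\bar T$, then for every query the expected number of clicks $\sum_i s_{\ell(i)}p_i$ is at least as large with $T$ as with $\bar T$.
\end{corollary}

\begin{proof}
Apply the first two paragraphs of the proof of Theorem~\ref{thm:main}, with $p_i$ in place of $r_i$ in \eqref{eq:layers}.
\end{proof}

\section{Open Questions}

Our proof compares the two outcomes one query at a time, and so does not use the averaging property of refinements. Can that property be combined with \eqref{eq:layers} to give an equally short proof that \emph{expected} welfare rises, for a natural class of refinements larger than the flip-spread ones?

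\begin{thebibliography}{99}

\bibitem{Bad26}
A.~Badanidiyuru. Model monotonicity in autobidding auctions: When do better predictions lead to better outcomes? In \emph{ICML}, 2026. arXiv:2605.31036.

\bibitem{BDPZ22}
D.~Bergemann, P.~D\"utting, R.~Paes Leme, and S.~Zuo. Calibrated click-through auctions. In \emph{ACM Web Conference}, pages 47--57, 2022.

\bibitem{CHN14}
S.~Chawla, J.~Hartline, and D.~Nekipelov. Mechanism design for data science. arXiv:1404.5971, 2014.

\bibitem{EOS07}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. \emph{American Economic Review}, 97(1):242--259, 2007.

\bibitem{FJM12}
H.~Fu, P.~Jordan, M.~Mahdian, U.~Nadav, I.~Talgam-Cohen, and S.~Vassilvitskii. Ad auctions with data. In \emph{SAGT}, 2012.

\bibitem{HHT23}
J.~Hartline, D.~Hoy, and S.~Taggart. Robust analysis of auction equilibria. arXiv:2310.03702, 2023.

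\bibitem{Lar06}
M.~A. Lariviere. A note on probability distributions with increasing generalized failure rates. \emph{Operations Research}, 54(3):602--604, 2006.

\bibitem{Mye81}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{MS83}
R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem{ST13}
M.~Sundararajan and I.~Talgam-Cohen. Refine predictions ad infinitum? arXiv:1302.6700, 2013.

\bibitem{ST16}
M.~Sundararajan and I.~Talgam-Cohen. Prediction and welfare in ad auctions. \emph{Theory of Computing Systems}, 59(4):664--682, 2016.

\bibitem{Var07}
H.~R. Varian. Position auctions. \emph{International Journal of Industrial Organization}, 25(6):1163--1178, 2007.

\end{thebibliography}

\end{document}
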